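\documentclass{article}
\usepackage[totalwidth=13.0cm,totalheight=20.0cm]{geometry}
\usepackage{latexsym,amsthm,amsmath,amssymb,url}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\MS}{\textsc{Max $r$-Sat($\Gamma$) AA}}
\newcommand{\ME}{\textsc{Max Eq($D$) AA}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Abelian Groups and Max $r$-Sat above Average\\ over Finite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $\Gamma$ be a set of predicates, of arbitrary arities, on a finite domain $D$. A literal is a predicate of $\Gamma$ applied to variables and constants, possibly negated, and is specified by a table or a circuit. In Max $r$-Sat($\Gamma$) above the Average we are given weighted clauses of $r$ literals each. We ask whether some assignment satisfies weight at least $E+k$, where $E$ is the expected weight under a uniformly random assignment and $k$ is the parameter. The special cases Max Lin-2 and Max $r$-Sat are known to be fixed-parameter tractable, and the special case MaxSat is known to be NP-hard for $k=2$.

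We classify this problem for every $D$, every $\Gamma$ and every $r>\log_2|D|$. It is fixed-parameter tractable if $D$ can be made into an abelian group over which each predicate of $\Gamma$ is a Boolean combination of boundedly many linear equations. Otherwise it is NP-hard for $k=1$ under non-uniform reductions. The first case occurs exactly when the clauses have only finitely many different probabilities of being satisfied. An example shows that the classification needs a logarithmic lower bound on $r$.

We also show that satisfying equations over a fixed finite group above the average is fixed-parameter tractable if the group is abelian, and is NP-hard for $k=1$, under ordinary reductions, if it is not.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of a \emph{parameterized problem} is a pair $(x,k)$, in which the integer $k$ is called the \emph{parameter}. The problem is \emph{fixed-parameter tractable} if it has an algorithm with running time $f(k)|x|^{O(1)}$ for a computable function $f$ \cite{DF}. At the other extreme are the problems that remain NP-hard for one fixed value of $k$. For a problem of satisfying as many constraints as possible, a natural parameter is the amount by which we want to beat a random assignment.

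Consider a weighted system of linear equations over $\mathbb{F}_2$ with distinct nonempty left-hand sides. A random assignment satisfies half of the total weight. If we decide to satisfy one of the equations and use it to eliminate a variable, we get another such system, and the expected weight has gone up by at least $1/2$. This does not depend on the length of the equation. In contrast, deciding to satisfy a clause of length $s$ raises its probability by only $2^{-s}$.

Parameterizations above guaranteed values go back to Mahajan and Raman \cite{MR}. Mahajan et al. \cite{MRS} asked about Max Lin-2 and Max $r$-Sat above the average. Gutin et al. \cite{GKSY} solved three special cases of the first problem, and Alon et al. \cite{AGKSY} solved the second, together with all Boolean constraints of bounded arity. Crowston, Gutin and Jones \cite{CGJ} used the elimination step above to extend two of the special cases, and deduced the tractability of Max $r$-Sat from their result on equations. Later, Crowston et al. \cite{CFG} proved that Max Lin-2 above the average is fixed-parameter tractable in general. On the other hand, MaxSat above the average, with clauses of unbounded length, is NP-hard for $k=2$ \cite{CGJRS}.

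Thus, all these positive results reduce to linear equations, and one may ask whether there is any other source of tractability. In this paper we study clauses of $r$ literals built from an arbitrary set of predicates on an arbitrary finite set $D$, with constants allowed. We do not assume that $D$ has any structure. We prove that, for $r>\log_2|D|$ and unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the problem is fixed-parameter tractable if and only if $D$ carries an abelian group over which each predicate depends on boundedly many linear forms (see Theorems \ref{thm:fpt} and \ref{thm:main}). For every $r\ge1$, we obtain non-uniform NP-hardness whenever the clauses have infinitely many different probabilities (Theorem \ref{thm:hard}). We also classify systems of equations over finite groups and rings (Theorem \ref{thm:eq}).

Several ideas come from earlier work. The padding in Lemma \ref{lem:red} follows \cite{CGJRS}. Lemma \ref{lem:phase} is a discriminant argument in the style of Fekete \cite{Fek}. The link between nilpotent groups and the absence of long conjunctions is familiar from Barrington et al. \cite{BST}, and Lemma \ref{lem:sym} is close to a theorem of Szegedy \cite{Sze} on functions of bounded communication complexity. The algorithm uses a quantitative form \cite{GS,San} of Cohen's idempotent theorem \cite{Coh}, and small-bias sets \cite{AMN}.

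\section{Max $r$-Sat($\Gamma$) above the Average}\label{sec:def}

Let $D$ be a set of $q\ge2$ elements. A \emph{predicate} is a function $D^s\to\{0,1\}$, and a \emph{language} $\Gamma$ is any nonempty set of predicates. A \emph{minor} of a function is obtained by substituting variables and elements of $D$ for its arguments. A variable may be substituted several times or not at all. A \emph{literal} is a minor of a predicate of $\Gamma$ or the negation of such a minor. An \emph{$r$-clause} is a disjunction of $r$ literals, not necessarily distinct, and $\cC_r$ denotes the class of all $r$-clauses. The \emph{mean} $\Ex g$ of a function $g$ is taken under the uniform distribution.

Consider the following problem for fixed $D$, $\Gamma$ and $r\ge1$.

\begin{center}
\fbox{~\begin{minipage}{11cm}
\textsc{Max $r$-Sat($\Gamma$) above the Average} (or {\MS})

\smallskip
\emph{Instance:} A multiset of $m$ $r$-clauses in the variables $x_1,\ldots,x_n$, with positive integral weights, and a positive integer $k$.

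\smallskip
\emph{Parameter:} $k$.

\smallskip
\emph{Question:} Let $f(x)$ be the weight of the clauses satisfied by $x\in D^n$, and let $E=\Ex f$. Is there an $x$ with $f(x)\ge E+k$?
\smallskip
\end{minipage}~}
\end{center}

A literal is specified as a function of the variables occurring in it, and not by naming a predicate of $\Gamma$. Our algorithm accepts any description that can be evaluated in polynomial time, such as a circuit. Our hard instances have unit weights, and their literals have logarithmically many variables and are given by tables. In particular, $E$ is easy to compute for them. A \emph{non-uniform} reduction is a polynomial-time many-one reduction with polynomial advice. A problem that is NP-hard for $k=1$ under such reductions is not fixed-parameter tractable unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

For $D=\{0,1\}$, the language consisting of the predicate $x$ gives Max $r$-Sat. With $r=1$, the language of all parities gives Max Lin-2, and the language of all disjunctions of variables and negated variables gives a problem containing MaxSat.

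We call $\Gamma$ \emph{affine} if there are an abelian group structure on $D$ and a constant $c$ such that each $s$-ary predicate of $\Gamma$ is constant on the cosets of some subgroup of index at most $c$ in $D^s$. Equivalently, each predicate is a Boolean combination of boundedly many equations $\sum_i\alpha_i(x_i)=b$, where the $\alpha_i$ are endomorphisms of $D$. Every language of bounded arity is affine.

We write $\mu_e$ for the group of complex $e$th roots of unity and $\zeta_e$ for a generator of it. On a finite abelian group we put $\hat g(\chi)=\Ex(g\bar\chi)$ and $\|g\|=\sum_\chi|\hat g(\chi)|$. Note that $\|gh\|\le\|g\|\,\|h\|$.

\section{Affine Languages}\label{sec:affine}

We will show that a {\sc yes}-instance has a coset of bounded index on which even the mean of $f$ is at least $E+k$. Over a prime field such a coset is reached by imposing one equation at a time, each of which raises the mean. Over groups such as $\ZZ_4$ we use the following theorem instead. It says that an integer-valued function of algebra norm at most $M$ is a signed sum of boundedly many indicators of cosets, and we apply it on the dual group.

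\begin{lemma}\label{lem:cohen}\cite{San}
Let $g$ be a function on a finite abelian group $G$ such that all $\hat g(\chi)$ are integers and $\Ex|g|\le M$. Then $g=\sum_{i=1}^L\pm[G:B_i]\,\chi_i1_{B_i}$ for some characters $\chi_i$ and subgroups $B_i$, where $L\le\exp(M^{4+o(1)})$.
\end{lemma}

Call a real function $g$ on a finite abelian group \emph{critical} if $g(0)\le0$ and $g$ has positive mean on every coset of every nonzero subgroup. The restriction of a critical function to a subgroup is critical. We also note that, for subgroups $B$ and $H$ of $G$,
\begin{equation}\label{eq:res}
[G:B]\,1_B=[G:B+H]\cdot[H:B\cap H]\,1_{B\cap H}\quad\mbox{on }H.
\end{equation}

\begin{lemma}\label{lem:crit}
Let $H$ be a finite abelian group of exponent dividing $e$. Let $\cB$ be a family of $l$ subgroups that contains $0$ and $H$ and is closed under intersection. Suppose that $g=\sum_{B\in\cB}d_B[H:B]1_B$ is critical, where the $d_B$ are integers and $\sum|d_B|\le M$. Then $|H|$ is bounded by a computable function of $e$, $l$ and $M$.
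\end{lemma}
\begin{proof}
We use induction on $l$. If $l=1$ then $H=0$. Let $l\ge2$ and $T=e(l+M)$.

Suppose that $\cB$ has members $B\subsetneq B'$ with $[B':B]\le T$. For each nonzero coset of $B$ in $B'$, choose a character of $H$ that is trivial on $B$ but not on this coset. The common kernel $H'$ of these characters has index at most $e^T$, and $B\cap H'=B'\cap H'$. By (\ref{eq:res}), the restriction of $g$ to $H'$ satisfies the hypotheses with fewer subgroups and with $Me^T$ in place of $M$. So $|H'|$ is bounded, and hence so is $|H|$.

Suppose now that all proper inclusions in $\cB$ have index greater than $T$. Let $B\in\cB$ be nonzero, and let $U\le B$ have prime order. The sets $B'+U$, where $B'\in\cB$ and $B'\subsetneq B$, have fewer than $le|B|/T\le|B|$ elements in total. Thus some coset of $U$ in $B$ misses all these $B'$. As $\cB$ is closed under intersection, $g$ takes on this coset the constant value $\sum_{B''\supseteq B}d_{B''}[H:B'']$, which must be positive. For $B=H$ this gives $d_H>0$. In general, the terms with $B''\ne B$ contribute less than $[H:B]$, so $d_B\ge0$. Finally, for any subgroup $U$ of prime order,
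\[
0<\sum_{x\in U}g(x)\le d_0|H|+eM|H|/T<(d_0+1)|H|,
\]
so $d_0\ge0$ as well. Hence $g(0)\ge d_H>0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:witness}
There is a computable function $\gamma$ with the following property. Let $G$ be a finite abelian group of exponent dividing $e$, and let $h:G\to\ZZ$ have an integer mean on every coset of every subgroup. Suppose that $\Ex h\le K$, where $K\ge1$, and that $h(x)\le0$ for some $x$. Then $h$ has mean at most $0$ on some coset of index at most $\gamma(e,K)$.
\end{lemma}
\begin{proof}
Take a largest coset $x+U$ on which the mean is at most $0$. Translate by $x$ and replace $h$ by the function on $G/U$ formed by its means on the cosets of $U$. We may thus assume that $h$ is critical, and we have to bound $|G|$. If $G$ is cyclic then $|G|\le e$. So assume that $G$ has a subgroup $V\cong\ZZ_p^2$ for a prime $p$.

Replace $h(x)$ by $\sum_th(tx)$, where $t$ runs over the units modulo $e$. The new function is critical, has integer means on cosets, and has $\Ex h\le eK$. By splitting $G$ into the level sets of $\chi$ we see that $e\hat h(\chi)\in\ZZ[\zeta_e]$. The automorphism $\zeta_e\mapsto\zeta_e^t$ maps $\hat h(\chi)$ to $\hat h(\chi^t)$, which now equals $\hat h(\chi)$. Therefore $e\hat h(\chi)\in\ZZ$.

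For a nonzero subgroup $U$, let $h_U(x)$ be the mean of $h$ on $x+U$. This is a positive function of mean at most $eK$. We have $h=\sum_Uh_U-p\,h_V$, where $U$ runs over the $p+1$ subgroups of order $p$ in $V$. Hence $\Ex|h|\le(2p+1)eK\le3e^2K$.

Apply Lemma \ref{lem:cohen} to $eh$, and let $H$ be the common kernel of $\chi_1,\ldots,\chi_L$. Its index is at most $e^L$. By (\ref{eq:res}), the restriction of $eh$ to $H$ satisfies the hypotheses of Lemma \ref{lem:crit} with $l\le2^L+1$ and $M=Le^L$. This bounds $|H|$ and hence $|G|$.
\end{proof}

Let $\Gamma$ be affine with constant $c$, and put $b=c^r$ and $N=b!$. Every $r$-clause is constant on the cosets of a subgroup of index at most $b$ in $D^n$. So it has at most $b$ nonzero Fourier coefficients, and its mean on any coset is a multiple of $1/N$.

A multiset $\Omega\subseteq D^n$ is \emph{$\varepsilon$-biased} if every nontrivial character has average at most $\varepsilon$ in absolute value over $\Omega$. The average $\Ex_\Omega g$ of any function then satisfies $|\Ex_\Omega g-\Ex g|\le\varepsilon\|g\|$. For fixed $q$, an $\varepsilon$-biased multiset in $\ZZ_q^n$ can be constructed in time polynomial in $n$ and $1/\varepsilon$ \cite{AMN}. We get one in $D^n$ by applying a surjective homomorphism $\ZZ_q^{qn}\to D^n$.

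\begin{center}
\fbox{~\begin{minipage}{11cm}
\textsc{Algorithm $\cal S$}
\begin{enumerate}
\item Let $\gamma=\gamma(q,Nk)$, $\Lambda=4kbm+k$ and $\varepsilon=1/(2N\gamma\Lambda)$. Construct an $\varepsilon$-biased multiset $\Omega\subseteq D^n$.
\item Round the average of each clause over $\Omega$ to the nearest multiple of $1/N$. Let $E$ be the weighted sum of the results.
\item Answer {\sc yes} if and only if $f(x)\ge E+k$ for some $x\in\Omega$.
\end{enumerate}
\smallskip
\end{minipage}~}
\end{center}

\begin{theorem}\label{thm:fpt}
If $\Gamma$ is affine, then {\MS} is fixed-parameter tractable for every $r\ge1$.
\end{theorem}
\begin{proof}
The running time of $\cal S$ is polynomial in $\gamma$, $k$ and the input size. The error in Step 2 is at most $\varepsilon b<1/(2N)$ before rounding, so $E$ is computed correctly. It remains to show that for a {\sc yes}-instance $\Omega$ contains a solution. Let $\Delta=f-E$ and $\beta=\max_\chi|\hat\Delta(\chi)|$. Then $\|\Delta\|\le bm\beta$.

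Suppose that $\beta\ge4k$. For a suitable character $\chi$ and complex number $u$ of modulus $1$, the function $g=1+\mathrm{Re}(u\bar\chi)$ satisfies $\Ex(g\Delta)=\beta$. Since $\|g\|\le2$, we have $\Ex_\Omega(g\Delta)\ge\beta-2\varepsilon bm\beta\ge\beta/2$. Since $0\le g\le2$, some $x\in\Omega$ has $\Delta(x)\ge\beta/4\ge k$.

Suppose that $\beta<4k$. Lemma \ref{lem:witness}, applied to $h=N(k-\Delta)$, gives a coset of index at most $\gamma$ on which $\Delta$ has mean at least $k$. Let $g$ be the indicator of this coset multiplied by its index. Then $g'=g\cdot(\Delta-k+1/N)$ satisfies $\Ex g'\ge1/N$ and $\|g'\|\le\gamma\Lambda$. Hence $\Ex_\Omega g'>0$, and some $x\in\Omega$ has $\Delta(x)>k-1/N$. As $\Delta(x)$ is a multiple of $1/N$, it is at least $k$.
\end{proof}

Theorem \ref{thm:fpt} contains the fixed-parameter tractability of Max $r$-Sat \cite{AGKSY} and of Max Lin-2 \cite{CFG} above the average, although those papers give a much better dependence on $k$.

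\section{Gadgets and Phases}\label{sec:gadgets}

In this section and the next, $\cK$ is any class of predicates on $D$ that is closed under minors and contains the constant $1$. For example, $\cC_r$ is such a class. Let $\cK_s$ be the class of signed sums of at most $s$ members of $\cK$. It is also closed under minors. Capital letters $X_i,Y_i$ denote pairwise disjoint blocks of variables.

We say that $\cK$ \emph{has gadgets} if there are a set $\emptyset\ne R\subsetneq D^w$, constants $C$ and $\lambda<1$, and positive integers $a_1,a_2,\ldots$ such that, for every $j\ge1$, the function
\[
a_j\,1_R(X_1)\cdots1_R(X_j)
\]
belongs to $\cK_{C^j}$ and has mean at most $C\lambda^j$. We call this function the \emph{$j$th gadget}.

\begin{lemma}\label{lem:red}
If $\cK$ has gadgets, then its members have infinitely many different means. If $\cC_r$ has gadgets, then {\MS} is NP-hard for $k=1$ under non-uniform reductions.
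\end{lemma}
\begin{proof}
If there were finitely many means, they would have a common denominator $N$. Every gadget would then have mean at least $1/N$, which is false.

For the second claim, take a 3-CNF formula with $m\ge1$ clauses in the variables $y_1,\ldots,y_n$. Let $\nu(y)$ be the number of falsified clauses. It is a polynomial of degree at most $3$ whose integer coefficients have absolute values summing to at most $8m$. Let $j\ge4$, and represent each of the bits $y_1,\ldots,y_n,z_1,\ldots,z_{j-3}$ as $1_R(X)$ for a block $X$ of its own. Consider
\[
g=2a_j\,z_1\cdots z_{j-3}\,(1-\nu(y)).
\]
This is a signed sum of $O(m)$ minors of the $j$th gadget, where a block is repeated if a monomial has fewer than $j$ factors. So $g$ is a signed sum of $O(mC^j)$ $r$-clauses. The $2^r$ clauses obtained from a given one by negating subsets of its literals have constant sum. Thus each clause with a minus sign can be replaced by $2^r-1$ clauses with plus signs, and we get an instance with $f-E=g-\Ex g$.

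We have $|\Ex g|\le2m(q^w/|R|)^3C\lambda^j$, which is less than $1$ for some $j=O(\log m)$. With the $j$th gadget as advice, the instance is built in polynomial time. If the formula is satisfiable, then $\max g=2a_j>\Ex g+1$. Otherwise $\max g\le0<\Ex g+1$.
\end{proof}

For $\phi:D^w\to\mu_e$, write $\phi^{\otimes j}=\phi(X_1)\cdots\phi(X_j)$. We call $\phi$ a \emph{phase} of $\cK$ if there are a number $M$ and a finite set $\Xi\subset\QQ(\zeta_e)$ such that every $\phi^{\otimes j}$ is a linear combination of at most $M$ members of $\cK$ with coefficients in $\Xi$. By repeating blocks we see that the powers of a phase are phases. We call $\phi$ \emph{balanced} if its value is uniformly distributed on a coset of $\mu_s$ for some $s\ge1$. A nonconstant balanced phase has mean $0$.

\begin{lemma}\label{lem:phase}
If $\cK$ has a phase that is not balanced, then $\cK$ has gadgets.
\end{lemma}
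\begin{proof}
Let $\phi$ be such a phase, let $\Sigma$ be its image, and let $s=|\Sigma|\ge2$. Let $\sigma$ run over the $d$ automorphisms of $\QQ(\zeta_e)$. For $a\in\Sigma$ put
\[
\pi_a=\Pr[\phi=a],\qquad\alpha_a=\prod_{b\in\Sigma\setminus\{a\}}(a-b),\qquad n_a=\prod_\sigma|\sigma(\alpha_a)|.
\]
Then $n_a$ is a positive integer. For each $\sigma$, the product $\prod_a|\sigma(\alpha_a)|$ is the squared modulus of the Vandermonde determinant of $\sigma(\Sigma)$. By Hadamard's inequality it is at most $s^s$. Equality requires orthogonal rows, that is, $(a/b)^s=1$ for all $a,b\in\Sigma$. Also $\prod_a\pi_a\le s^{-s}$, with equality only if all $\pi_a$ are equal. Since $\phi$ is not balanced, $\prod_an_a\pi_a^d<1$. Fix $a$ with $n_a\pi_a^d<1$, and let $R=\phi^{-1}(a)$.

If $\sigma(\zeta_e)=\zeta_e^t$, then $\prod_{b\ne a}(\phi^t-b^t)=\sigma(\alpha_a)1_R$. Let $j=dl$, and multiply these identities over the blocks $X_1,\ldots,X_j$, using each $\sigma$ exactly $l$ times. This expresses $n_a^l\prod_i1_R(X_i)$ as a sum of at most $2^{sj}$ terms $\pm\zeta_e^u\prod_i\phi(X_i)^{t_i}$ with $0\le t_i<e$. Each product is a minor of a tensor power of $\phi$, so we can expand it in members of $\cK$. Multiply by a positive integer $N$ with $N\Xi\subset\ZZ[\zeta_e]$, and take the trace to $\QQ$. The coefficients become bounded integers. Hence $dNn_a^l\prod_i1_R(X_i)$ is a signed sum of $2^{O(j)}$ members of $\cK$, and its mean is $dN(n_a\pi_a^d)^l$.

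If $d$ does not divide $j$, take $l=\lceil j/d\rceil$ and repeat a block. This changes the mean by a bounded factor.
\end{proof}

Let $A$ be a group, written multiplicatively. A map $\psi:D^w\times D^{w'}\to A$ is \emph{absorbing} if there are $o\in D^w$ and $o'\in D^{w'}$ such that $\psi(o,Y)=\psi(X,o')=1$ for all $X$ and $Y$.

\begin{lemma}\label{lem:absorb}
Let $\psi$ be a nonconstant absorbing map into a finite abelian group $A$. Let $\cF$ be a family of functions $A\to\{0,1\}$ that separates the points of $A$ and is closed under translation. Suppose that $F(\psi(X_1,Y_1)\cdots\psi(X_j,Y_j))\in\cK$ for all $F\in\cF$ and all $j\ge1$. Then $\cK$ has gadgets.
\end{lemma}
\begin{proof}
Take a value $a\ne1$ of $\psi$, and $F\in\cF$ with $F(a)\ne F(1)$. Some character $\chi$ has $\hat F(\chi)\ne0$ and $\chi(a)\ne1$. The identity
\begin{equation}\label{eq:char}
\chi(y)=\frac1{|A|\,\hat F(\chi)}\sum_{b\in A}\bar\chi(b)F(by)
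\end{equation}
shows that $\phi=\chi\circ\psi$ is a phase, with $e=|A|$. So is $\phi'(X,X',Y)=\phi(X,Y)\phi(X',Y)^{e-1}$, since its tensor powers are minors of those of $\phi$. It takes the values $1$ and $\chi(a)$. Its mean is $\Ex_Y|\Ex_X\phi(X,Y)|^2$, which is positive because of the term $Y=o'$. Thus $\phi'$ is not balanced, and Lemma \ref{lem:phase} applies.
\end{proof}

\section{Classes without Gadgets}\label{sec:structure}

Throughout this section we assume that $\cK$ has no gadgets. We first study sequences of functions in which all blocks behave alike, and show that they are computed by finite groups. We then return to arbitrary members of $\cK$.

Consider the alphabet $D^w$ with one letter distinguished as the \emph{blank}. A \emph{word function from $\cK_s$} is a function $W$ on the words over this alphabet such that its restriction to the words of any given length belongs to $\cK_s$, and inserting a blank never changes its value.

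\begin{lemma}\label{lem:ramsey}
Fix $w$, $s$ and the blank. For infinitely many $T$, let $g_T\in\cK_s$ be a function of $T$ blocks of size $w$. Then there is a word function from $\cK_s$ whose restriction to each length $n$ is obtained from some $g_T$ by making all but $n$ blocks blank and keeping the order of the others.
\end{lemma}
\begin{proof}
Colour each set of $t\le n$ blocks by the function obtained from $g_T$ by making the other blocks blank. There are finitely many colours. For large $T$, Ramsey's theorem gives $n$ blocks whose subsets of each size all have the same colour. The function on these $n$ blocks depends only on the word left after deleting the blanks. Making its last block blank gives such a function for $n-1$, so we can apply K\"onig's lemma.
\end{proof}

Call $Z\subseteq D$ \emph{killing} if, for some $s$ and all $n\ge1$, the class $\cK_s$ has a nonzero function of $n$ variables that vanishes whenever some variable takes a value in $Z$. The empty set is killing, and $D$ is not. Fix a maximal killing set $Z$, and let $R=D\setminus Z$. A function of $n$ variables is \emph{$R$-supported} if it vanishes outside $R^n$.

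\begin{lemma}\label{lem:ball}
For every $s$ there is $\rho\ge1$ such that, if an $R$-supported function $g\in\cK_s$ vanishes at all points within Hamming distance $\rho$ of some $u\in R^n$, then $g=0$.
\end{lemma}
\begin{proof}
Let $g\ne0$. Let $v$ be a point nearest to $u$ with $g(v)\ne0$, and let $\delta$ be its distance from $u$. Among the coordinates where $u$ and $v$ differ, there are at least $\delta/q$ on which $u$ has the same value $b\in R$. Leave any number of these free, and fix all other coordinates as in $v$. The resulting function is nonzero and $R$-supported. By the choice of $v$, it also vanishes whenever a free variable equals $b$. If $\delta$ could be arbitrarily large, then $Z\cup\{b\}$ would be killing for some $b\in R$.
\end{proof}

Let $W$ be an $R$-supported word function whose blank lies in $R^w$. For words $x,y$ over $R^w$, write $x\equiv y$ if $W(uxv)=W(uyv)$ for all words $u,v$ over $R^w$. The equivalence classes form the \emph{syntactic monoid} of $W$, in which the blank represents $1$. In a group, we write $[x_1,\ldots,x_t]=[[x_1,\ldots,x_{t-1}],x_t]$ for the iterated commutator.

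\begin{lemma}\label{lem:group}
The syntactic monoid $G$ of such a word function is a finite group. Moreover, there is $t$ such that $[X_1,\ldots,X_t]=1$ in $G$ for all letters $X_1,\ldots,X_t\in R^w$.
\end{lemma}
\begin{proof}
Let $W$ be from $\cK_s$, and let $\rho$ be given by Lemma \ref{lem:ball} for $2s$. A \emph{pattern} is a word $p$ made of the blocks $X_1,\ldots,X_n$ and of letters of $R^w$, in which every block occurs. Then $W(p)$ is an $R$-supported member of $\cK_s$. Applying Lemma \ref{lem:ball} to the functions $W(upv)-W(up'v)$, we obtain the following.

\smallskip\noindent
$(*)$ If two patterns have the same value in $G$ at all points of $(R^w)^n$ that differ from one fixed point in at most $\rho$ blocks, then they have the same value at all points of $(R^w)^n$.

\smallskip
Similarly, apply Lemma \ref{lem:ball} to $W(uX_1\cdots X_n)-W(u'X_1\cdots X_n)$ at the all-blank point. It shows that the function $v\mapsto W(uv)$ is determined by its values on the words of length at most $\rho$. So there are finitely many such functions. As $G$ acts faithfully on them, $G$ is finite.

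Let $I$ be the minimal ideal of $G$, and choose $\omega\ge1$ such that $x^\omega$ is idempotent for all $x\in G$. It is a standard fact that $xGx$ is a group for every $x\in I$ (see \cite{Pin}). Let $z$ be a nonempty word representing an element of $I$. For $x\in I$, both $(xzx)^\omega$ and $(xx)^\omega$ are the identity of the group $xGx$, so they are equal. Now let $x=X_1\cdots X_n$ with $n=(\rho+1)|z|$. Every word that differs from $z^{\rho+1}$ in at most $\rho$ letters has $z$ as a factor, and so represents an element of $I$. By $(*)$, the patterns $(xzx)^\omega$ and $(xx)^\omega$ also agree at the all-blank point, which gives $z^\omega=1$. Hence $1\in I$, and $G=1G1$ is a group.

Finally, write $[X_1,\ldots,X_{\rho+1}]$ as a pattern, using positive powers for inverses. It equals $1$ whenever some block is blank. Comparing it with $X_1^{|G|}\cdots X_{\rho+1}^{|G|}$ by $(*)$, we see that it always equals $1$.
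\end{proof}

\begin{lemma}\label{lem:empty}
The set $Z$ is empty.
\end{lemma}
\begin{proof}
For some $s$ and every $T$, there is a nonzero $R$-supported function of $qT$ variables in $\cK_s$. A point where it is nonzero has $T$ coordinates with the same value $o\in R$. Fix the other coordinates as in this point. This gives an $R$-supported function $g_T$ with $g_T(o,\ldots,o)\ne0$, and the same $o$ occurs for infinitely many $T$. Lemma \ref{lem:ramsey}, with $w=1$ and blank $o$, gives an $R$-supported word function $W$ whose value $a$ on the empty word is nonzero. By Lemma \ref{lem:group},
\[
W(x_1^{|G|}\cdots x_j^{|G|})=a\,1_R(x_1)\cdots1_R(x_j).
\]
If $R\ne D$, these functions or their negatives are gadgets.
\end{proof}

Thus $R=D$, and every function is $R$-supported. From now on, $\rho$ is given by Lemma \ref{lem:ball} for $s=2$. So two members of $\cK$ that agree on a Hamming ball of radius $\rho$ are equal. Fix an element $o\in D$, and write $o$ also for any tuple $(o,\ldots,o)$. The \emph{support} of an assignment is the set of variables whose value is not $o$.

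\begin{lemma}\label{lem:few}
There is a constant $K$ with the following property. For every $P\in\cK$ and every partition of its variables into $X$ and $Y$, the assignments to $Y$ with support of size at most $\rho$ turn $P$ into at most $K$ different functions of $X$.
\end{lemma}
\begin{proof}
Suppose not. Given $T$, take $2^T$ assignments to $Y$ that give different functions, and repeat the following for $s=1,\ldots,T$. Choose an assignment $u_s$ to $X$, with support of size at most $\rho$, at which the remaining functions do not all agree. Split the remaining assignments by their value at $u_s$, keep a larger part, and choose $v_s$ from the other part. Then
\begin{equation}\label{eq:ladder}
P(u_s,v_s)\ne P(u_s,v_t)\quad\mbox{for all }s<t.
\end{equation}

The assignments $(u_t,v_t)$ are distinct and have supports of size at most $2\rho$. By the sunflower lemma \cite{ER} and the pigeonhole principle, we may pass to a subsequence, whose length tends to infinity with $T$, with the following properties. The supports form a sunflower, and the assignments agree on its core. Each petal has $w$ variables in $X$ and $w'$ in $Y$, and carries the same values $(a,b)\in D^w\times D^{w'}$. Fix the core at its common values, set the variables outside the sunflower to $o$, and regard the petals as blocks. The same $w,w',a,b$ occur for infinitely many $T$. By Lemma \ref{lem:ramsey} and (\ref{eq:ladder}), there is a word function $W$ with blank $(o,o)$, all of whose restrictions lie in $\cK$, such that
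\begin{equation}\label{eq:inter}
W\big((a,b)\big)\ne W\big((a,o)(o,b)\big).
\end{equation}

Let $G$ be its syntactic group, and let $\theta$ map each letter to its class. The functions $y\mapsto W(uyv)$ on $G$ separate points and are closed under translation. Their restrictions to an abelian subgroup will serve as $\cF$ in Lemma \ref{lem:absorb}. The last hypothesis of that lemma holds for both maps $\psi$ below, since the functions it concerns are minors of restrictions of $W$.

If $G$ is not abelian, then by Lemma \ref{lem:group} there is a largest $t\ge2$ such that $\psi=[\theta(X_1),\ldots,\theta(X_t)]$ is not identically $1$. The values of $\psi$ commute with the generators of $G$, so they lie in its centre. Moreover, $\psi$ is absorbing as a function of $X_1$ and $(X_2,\ldots,X_t)$. If $G$ is abelian, then
\[
\psi(X,Y)=\theta(X,Y)\,\theta(X,o)^{-1}\theta(o,Y)^{-1}
\]
is absorbing, and it is nonconstant by (\ref{eq:inter}). In both cases Lemma \ref{lem:absorb} gives gadgets, a contradiction.
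\end{proof}

\begin{lemma}\label{lem:sym}
There are constants $K'$ and $e$ such that the variables of every $P\in\cK$ can be divided into at most $K'$ classes with the following property. The value of $P$ depends only on how many variables of each class take each value, counted modulo $e$.
\end{lemma}
\begin{proof}
Put two variables in the same class if exchanging them does not change $P$. This is an equivalence relation, and $P$ is symmetric in each class. Suppose that $P$ has $T$ pairwise inequivalent variables, where $T$ can be arbitrarily large. For each pair $s<t$ of them there is an assignment $z_{st}$, with support of size at most $\rho$, at which exchanging $s$ and $t$ changes $P$.

Choose $T'$ of the $T$ variables at random. The expected number of triples of distinct chosen variables $s,t,u$ with $u$ in the support of $z_{st}$ is at most $T'^3\rho/(T-2)$. So for large $T$ there is a set $X$ of $T'$ variables with no such triple. By Lemma \ref{lem:few}, the parts of the $z_{st}$ outside $X$ turn $P$ into at most $K$ functions of $X$. Colour the pair $s<t$ in $X$ by this function, by the values of $z_{st}$ at $s$ and at $t$, and by $P(z_{st})$.

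Ramsey's theorem now gives $Q\in\cK$ on arbitrarily many ordered variables, values $a,b\in D$, and $\beta\in\{0,1\}$ with the following property. If variable $s$ equals $a$, variable $t$ equals $b$ and all others equal $o$, then $Q=\beta$ for $s<t$ and $Q=1-\beta$ for $s>t$. Split these variables into those in odd and those in even positions. Placing $b$ in different even positions gives different functions of the odd variables. This contradicts Lemma \ref{lem:few}, so the number of classes is bounded.

Next, take $e$ variables of one class, where $e$ is chosen below, and fix all other variables. Then $P$ is a function of the vector in $\ZZ^D$ that counts the values of these $e$ variables. Let $a\ne b$, and let $\nu_t$ be the vector counting $t$ values $b$ and $e-t$ values $a$. For $\rho\le t\le e-\rho$, the \emph{window} at $t$ is the map $\eta\mapsto P(\nu_t+\eta)$. Here $\eta$ runs over the integer vectors with sum $0$ and $\ell_1$-norm at most $2\rho$ that are nonnegative outside $\{a,b\}$. Let $B$ be the number of possible windows, which depends only on $q$ and $\rho$, and let $e=(B+2\rho)!$.

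Two windows coincide, say at $t$ and $t+\delta$, with $1\le\delta\le B$. Fix $\delta$ of the $e$ variables, either all to $a$ or all to $b$. The two resulting minors agree on the ball of radius $\rho$ around a point with $t$ values $b$ and all other values $a$. So they are equal, and $P(\nu_i)=P(\nu_{i+\delta})$ for $0\le i\le e-\delta$. Since $\delta$ divides $e$, we get $P(\nu_0)=P(\nu_e)$. Thus changing $e$ variables of one class from $a$ to $b$ never changes $P$. Any two assignments with congruent counts are connected by such changes and by permutations within the classes.
\end{proof}

\begin{lemma}\label{lem:expand}
Let $e$ be as in Lemma \ref{lem:sym}, and let $\Phi$ be the set of phases $\phi:D\to\mu_e$ of $\cK$ with $\phi(o)=1$. There are a constant $c$ and a finite set $\Xi\subset\mathbb{C}$ with the following property. Every $P\in\cK$ has a set $J$ of at most $c$ variables such that each assignment to $J$ turns $P$ into a linear combination, with coefficients in $\Xi$, of at most $c$ products $\prod_{i\notin J}\phi_i(x_i)$ with $\phi_i\in\Phi$. In particular, the members of $\cK$ have finitely many different means.
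\end{lemma}
\begin{proof}
Let $L\ge qe$ be chosen below. Call a class from Lemma \ref{lem:sym} \emph{large} if it has at least $L$ variables, and let $J$ be the union of the other classes. Fix an assignment to $J$. Then $P=F(\nu)$, where $\nu$ lists, modulo $e$, the number of variables of each large class taking each value other than $o$. Every vector $\nu$ occurs, so $F$ is a $\{0,1\}$-valued function on a group $\ZZ_e^t$ with $t\le qK'$. There are finitely many such functions, independently of $L$.

Expand $F$ in characters. For each character $\chi$ we have
\[
\chi(\nu)=\prod_{C\ \mathrm{large}}\ \prod_{i\in C}\phi_C(x_i)
\]
for some maps $\phi_C:D\to\mu_e$ with $\phi_C(o)=1$. We have to make sure that these maps are phases whenever $\hat F(\chi)\ne0$. Let $j\le L-qe$, and leave $j$ variables of $C$ free. By fixing all other variables suitably, we can add any vector to the contribution of the free ones to $\nu$. So (\ref{eq:char}) expresses $\phi_C^{\otimes j}$ as a combination of at most $e^{qK'}$ members of $\cK$, with coefficients in a finite set that does not depend on $L$ or $P$. If a map $\phi:D\to\mu_e$ is not a phase, then there is $j_\phi$ for which $\phi^{\otimes j_\phi}$ has no such expression. There are finitely many such maps, so we can choose $L\ge qe+j_\phi$ for all of them.

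By Lemma \ref{lem:phase}, every $\phi\in\Phi$ is the constant $1$ or has mean $0$. Hence every product has mean $0$ or $1$, which proves the last claim.
\end{proof}

\section{The Dichotomy}\label{sec:main}

\begin{theorem}\label{thm:hard}
Let $r\ge1$. If the $r$-clauses have infinitely many different means, then {\MS} is NP-hard for $k=1$ under non-uniform reductions.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:expand}, the class $\cC_r$ must have gadgets. Apply Lemma \ref{lem:red}.
\end{proof}

Let $\ell(q)$ be the number of prime factors of $q$, counted with multiplicity. Note that $\ell(q)\le\log_2q$. For a domain of prime size, the next theorem covers every $r\ge2$.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a language on a domain of $q\ge2$ elements, and let $r>\ell(q)$. Then $\Gamma$ is affine if and only if the $r$-clauses have finitely many different means. If $\Gamma$ is affine, then {\MS} is fixed-parameter tractable. Otherwise it is NP-hard for $k=1$ under non-uniform reductions.
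\end{theorem}
\begin{proof}
By Theorems \ref{thm:fpt} and \ref{thm:hard}, it suffices to prove the equivalence. We saw in Section \ref{sec:affine} that for an affine language all the means are multiples of $1/N$.

Conversely, suppose that there are finitely many means. By Lemma \ref{lem:red}, neither $\cC_r$ nor its subclass $\cC_1$ has gadgets. Apply Lemma \ref{lem:expand} to $\cC_1$, obtaining $\Phi$ and $c$. A product of $r$ literals equals $1$ minus an $r$-clause. Hence a pointwise product of at most $r$ powers of members of $\Phi$ is a phase of $\cC_r$, and it is balanced by Lemma \ref{lem:phase}.

Let $\Psi$ be a group, under pointwise multiplication, generated by at most $r$ members of $\Phi$. By the above, every element of $\Psi$ other than $1$ has mean $0$. Let $A$ be the dual group of $\Psi$, and define $\theta:D\to A$ by $\theta(x)(\phi)=\phi(x)$. All nontrivial Fourier coefficients of the distribution of $\theta(x)$ vanish. So the fibres of $\theta$ have equal size, and $|\Psi|$ divides $q$.

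Choose members of $\Phi$ one at a time, each outside the group generated by the earlier ones. After $r$ steps the order of this group would have at least $r$ prime factors and would divide $q$, which is impossible. So the process stops earlier, and we may take $\Psi\supseteq\Phi$.

Identify $D$ with the abelian group $A\times\ZZ_{q/|A|}$ in such a way that $\theta$ is the first projection. Every $\phi\in\Phi$ is now a character of $D$. By Lemma \ref{lem:expand}, each $s$-ary predicate of $\Gamma$ is determined by at most $c$ coordinates and at most $cq^c$ characters of $D^s$. Hence it is constant on the cosets of a subgroup of bounded index.
\end{proof}

The condition $r>\ell(q)$ cannot be weakened to $r\ge\ell(q)-1$. Let $t\ge2$ and $q=3\cdot2^{t-1}$, so that $\ell(q)=t$. Take a map $(\theta_1,\ldots,\theta_t):D\to\mathbb{F}_2^t$ under which vectors of even weight have one preimage and vectors of odd weight have two. Let $\Gamma$ consist of the equations $\theta_i(x_1)+\cdots+\theta_i(x_s)=0$ for all $i$ and $s$. The map is onto, and any $t-1$ of the $\theta_i$ are uniform and independent. So for $r<t$ neither $\max f$ nor $E$ changes if we replace $D$ by $\mathbb{F}_2^t$, and the problem is fixed-parameter tractable by Theorem \ref{thm:fpt}. However, $(-1)^{\theta_1+\cdots+\theta_t}$ is a phase of $\cC_t$ with mean $-1/3$. By Lemmas \ref{lem:phase} and \ref{lem:red}, the $t$-clauses have infinitely many means, and so $\Gamma$ is not affine.

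We do not classify the languages that, like this one, are not affine but have finitely many means for a given $r\le\ell(q)$. We also do not know whether the advice in Theorem \ref{thm:hard} can always be avoided.

\section{Equations over Groups and Rings above Average}\label{sec:eq}

For systems of equations we need no negations, disjunctions or advice. Let $D$ be a fixed finite group or a fixed finite ring, not necessarily with an identity. A \emph{polynomial} is an expression formed from variables and elements of $D$ by the operations of $D$.

\begin{center}
\fbox{~\begin{minipage}{11cm}
\textsc{Max Equations over $D$ above the Average} (or {\ME})

\smallskip
\emph{Instance:} A multiset of equations between polynomials over $D$, with positive integral weights, and a positive integer $k$.

\smallskip
\emph{Parameter:} $k$.

\smallskip
\emph{Question:} Does some assignment satisfy weight at least $E+k$, where $E$ is the expected weight satisfied by a uniformly random assignment?
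\smallskip
\end{minipage}~}
\end{center}

\begin{lemma}\label{lem:poly}
Every finite non-abelian group has a nonconstant absorbing polynomial whose values lie in an abelian subgroup.
\end{lemma}
\begin{proof}
Consider the nonconstant polynomials $\psi(X,Y)$ that equal $1$ whenever $X$ or $Y$ is $(1,\ldots,1)$. The commutator $[x,y]$ is one of them. Choose $\psi$ so that the subgroup $H$ generated by its values is as small as possible, and suppose that $H$ is not abelian. Then $[\psi(X,Y),\psi(X',Y')]$ is another such polynomial, so $H$ is perfect. Hence $H/M$ is simple and non-abelian for a maximal normal subgroup $M$.

By a theorem of Maurer and Rhodes \cite{MaR}, every function from a finite non-abelian simple group to itself is given by a polynomial. So there is a polynomial $\pi$ over $H$ that induces on $H/M$ a map fixing $1$ and sending all other elements to one element $g\ne1$. Some value of $\psi$ lies outside $M$, so $\pi(\psi(X,Y))\pi(1)^{-1}$ is again a polynomial of our kind. Its values lie in the preimage of $\langle g\rangle$, which is a proper subgroup of $H$. This is a contradiction.
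\end{proof}

\begin{theorem}\label{thm:eq}
If $D$ is a finite abelian group, or a finite ring in which all products are zero, then {\ME} is fixed-parameter tractable. For every other finite group or ring it is NP-hard for $k=1$.
\end{theorem}
\begin{proof}
In the first case the equations form an affine language with $c=|D|$, and Theorem \ref{thm:fpt} applies with $r=1$.

Otherwise, let $\cK$ be the class of predicates defined by equations. For a group, take $\psi$ and its abelian subgroup $A$ from Lemma \ref{lem:poly}. For a ring, take $\psi(x,y)=xy$, and let $A$ be the additive group. Lemma \ref{lem:absorb}, with $\cF$ the family of indicators of points, shows that $\cK$ has gadgets. The proofs of Lemmas \ref{lem:absorb} and \ref{lem:phase} give the $j$th gadget explicitly, as a signed sum of $2^{O(j)}$ equations of length $O(j)$, and it can be computed in time $2^{O(j)}$.

Now apply the reduction of Lemma \ref{lem:red}, which no longer needs advice. An equation $p=b$ with a minus sign, where $b\in D$, is replaced by the equations $p=b'$ for all $b'\ne b$. This changes the objective function by a constant.
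\end{proof}

The equations used for rings have degree $2$. So quadratic equations above the average are NP-hard for $k=1$ over every finite field, including $\mathbb{F}_2$.

Goldmann and Russell \cite{GR} proved that deciding whether all equations of a system can be satisfied is NP-complete over every finite non-abelian group. That problem remains hard for equations of bounded length, since long equations can be split by adding variables. Theorem \ref{thm:eq} depends on long equations: for equations of bounded length, {\ME} is fixed-parameter tractable over every finite group by Theorem \ref{thm:fpt}.

\end{document}
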